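# Linear Relaxations of a Sum of p Linear Ratios with Free Numerators: The Accuracy Exponent Lies between p − 3 and p − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Charnes–Cooper transformation turns one linear ratio into a linear program whose constraints do not involve the numerator. We ask how large such a program must be for a sum of $p$ ratios when an error $\varepsilon$ is allowed. Let the feasible polytope have $m$ facets, with denominators in $[1,2]$ and numerators in $[0,1]$. A grid on the denominators gives $O_p(m\varepsilon^{-(p-1)})$ inequalities. We prove that this exponent is optimal to within 2. For fixed $p\ge4$ and $\gamma>0$ and every small $\varepsilon$, there is an instance with $m\le\varepsilon^{-\gamma}$ on which every linear relaxation with numerator-independent constraints needs $\Omega(\varepsilon^{-(p-3)})$ inequalities. The bound is unconditional, allows arbitrary auxiliary variables, and holds for second-order cone relaxations up to a logarithmic factor. For fixed numerators the exponent is at most $p/2+1$, so independence from the numerators roughly squares the size when $p$ is large.

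## 1. Introduction

We study the problem

$$
(\mathrm{LFP})\qquad f_g^*=\min_{x\in X} f_g(x),\qquad f_g(x)=\sum_{i=1}^p\frac{g_i(x)}{h_i(x)},\tag{1}
$$

where $X\subset\mathbb R^n$ is a polytope with $m\ge1$ facets and all $g_i,h_i$ are affine. An *instance* consists of $X$ and denominators satisfying $1\le h_i\le2$ on $X$. Numerators $g=(g_1,\dots,g_p)$ are *admissible* if $0\le g_i\le1$ on $X$.

Problem (LFP) arises in manufacturing, communications and economics; see [1] and its references. For $p=1$, Charnes and Cooper [2] gave an exact linear program in which the numerator appears only in the objective. For $p=2$, Matsui [3] proved NP-hardness. For fixed $p$, there are branch-and-bound methods and approximation schemes that subdivide a space of low dimension [4–6]. Huang, Gao, Zhang and Liu [1] emphasize two features of their method: it solves only linear programs, and it subdivides the denominators but never the numerators. Their error bound is of first order in the width of a box. He, Liu and Tawarmalani [7] study the underlying convex hulls, such as

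$$
\operatorname{conv}\Big\{\Big(\tfrac{(x,1)}{h_1(x)},\dots,\tfrac{(x,1)}{h_p(x)}\Big):x\in X\Big\},\tag{2}
$$

on which every $f_g$ becomes linear. They obtain exact descriptions in special cases and a convergent hierarchy for binary variables.

This raises the question of how much any better linearization could gain. Second-order estimates, which Vavasis [8] used for quadratic programs, suggest that about $\varepsilon^{-p/2}$ inequalities should suffice. Lower bounds for linear formulations go back to Yannakakis [9], and strong ones are known for combinatorial polytopes and their approximations [10–14]. We know of none for (2) with an exponent close to $p$.

In this paper, we show that the second-order rate is unattainable for large $p$. Let $\kappa_p$ be the infimum of those $\kappa$ for which, with some constant $C$, every instance has for every $\varepsilon\in(0,1]$ a linear relaxation with at most $Cm^C\varepsilon^{-\kappa}$ inequalities that is $\varepsilon$-accurate for all admissible numerators. Theorems 2 and 7 give

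$$
p-3\le\kappa_p\le p-1\qquad(p\ge4).\tag{3}
$$

The upper bound is a routine discretization, and the lower bound is our contribution. With an arbitrarily small loss in the exponent, it holds even when $m$ is polylogarithmic in $1/\varepsilon$. It concerns one set of constraints serving all numerators. It does not bound the running time of a search that adapts to a single objective.

The proof has two steps. First, we pack a long inner product into $p-1$ denominators, using the digits of their reciprocals, and let a small polytope check that the unwanted products of digits cancel. Second, we show that these checks do not help the relaxation, because they form a triangular system.

Several ingredients are borrowed. The packing is Kronecker substitution. The test function $(\omega-1)^2$ comes from unique disjointness [11, 15]. Our conditioning is a pointwise form of the direct-sum argument of Barak, Braverman, Chen and Rao [16]; information methods were applied to linear formulations in [13, 14]. Estimate (7) is the classical $L^2$ smoothing of the Radon transform, and a related use of points and lines in communication complexity appears in [17].

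Section 2 defines relaxations and gives an equivalent form. Section 3 proves the upper bound and a general lower-bound inequality. Section 4 constructs the hard instances and proves the main theorem. Section 5 states what remains open.

## 2. Equivalent Form of a Linear Relaxation

An *$\varepsilon$-relaxation* of an instance consists of a polyhedron $Q$, a map $\iota:X\to Q$, and, for each admissible $g$, an affine function $\ell_g$ such that

$$
\ell_g(\iota(x))=f_g(x)\quad(x\in X),\qquad \inf_Q\ell_g\ge f_g^*-\varepsilon .\tag{4}
$$

Its *size* is the number of inequalities describing $Q$. Variables and equations are not counted. The objects $Q$ and $\iota$ may depend on the instance and on $\varepsilon$ in any way, but not on $g$. Every lifted polyhedral outer approximation of (2) with error at most $\varepsilon$ on admissible objectives is of this form.

The following is the standard factorization theorem [9, 10] in our setting.

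**Theorem 1.** *An $\varepsilon$-relaxation of size at most $r$ exists if and only if there are functions $a_1,\dots,a_r:X\to[0,\infty)$ such that, for every admissible $g$,*

$$
f_g-f_g^*+\varepsilon=b_0(g)+\sum_{\nu=1}^r b_\nu(g)\,a_\nu\quad\text{on }X,\qquad b_0(g),\dots,b_r(g)\ge0.\tag{5}
$$

*Proof.* Given a relaxation, let $a_\nu(x)$ be the slack of the $\nu$th inequality at $\iota(x)$, and apply Farkas' lemma to $\ell_g-f_g^*+\varepsilon$. Conversely, put $\iota=(a_1,\dots,a_r)$, let $Q$ be the nonnegative part of the affine hull of $\iota(X)$, and read $\ell_g$ from (5). □

This form also covers the bounds of [1], although their constraints mention the numerators. Put $\psi(z)=1/z-2/\sqrt{\underline z\overline z}+z/(\underline z\overline z)\ge0$. The two minorants $\phi^1,\phi^2$ of [1, Theorem 2] satisfy

$$
\frac yz-\phi^1=(y-\underline y)\Big(\frac1z-\frac1{\overline z}\Big)+\underline y\,\psi(z),\qquad
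\frac yz-\phi^2=y\,\psi(z)+\frac{(\overline y-y)(z-\underline z)}{\underline z\overline z}.
$$

The numerator ranges are never subdivided, so $y$, $y-\underline y$ and $\overline y-y$ are nonnegative combinations of $1$ and the facet slacks of $X$. Suppose that a partition into $B$ boxes, fixed in advance, has gap at most $\varepsilon$ for all admissible $g$. Linear programming duality on each box then gives (5) with $r=O(Bpm)$.

## 3. Bounds on the Size of a Relaxation

### 3.1. Subdividing the Denominators

**Theorem 2.** *For $0<\varepsilon\le1$, every instance has an $\varepsilon$-relaxation of size at most $p(m+2)(3p/\varepsilon)^{p-1}$.*

*Proof.* Let $\mathcal C=\{t(x,1):t\ge0,\ x\in X\}$. This cone is described by $m+1$ inequalities. Regard $g_i$ and $h_i$ as linear functions on it.

Put $\varrho=1+\varepsilon/p$, and cover $[1/2,2]$ by $\lceil2p/\varepsilon\rceil$ intervals $[l,\varrho l]$. A cell $\Delta$ is a choice of left endpoints $l_1,\dots,l_{p-1}$, and we set $l_p=1$. For each cell introduce vectors $w^{\Delta,1},\dots,w^{\Delta,p}$ subject to

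$$
w^{\Delta,p}\in\mathcal C,\qquad w^{\Delta,i}-l_iw^{\Delta,p}\in\mathcal C,\qquad h_p(w^{\Delta,p})\le\varrho\, l_i\,h_i(w^{\Delta,p})\qquad(i<p).
$$

Add the equation $\sum_\Delta h_p(w^{\Delta,p})=1$, and let $\ell_g=\sum_{\Delta,i}g_i(w^{\Delta,i})$.

To lift $x$, choose a cell with $l_i\le h_p(x)/h_i(x)\le\varrho l_i$ for all $i<p$. Put $w^{\Delta,i}=(x,1)/h_i(x)$ there, and zero in all other cells.

Conversely, every feasible point has $w^{\Delta,p}=t_\Delta(x_\Delta,1)/h_p(x_\Delta)$, where $x_\Delta\in X$ and the $t_\Delta$ are convex weights. Since $g_i\ge0$ on $\mathcal C$ and $0\le f_g^*\le p$,

$$
\ell_g\ge\sum_\Delta t_\Delta\sum_i\frac{l_i\,g_i(x_\Delta)}{h_p(x_\Delta)}\ge\frac{f_g^*}{\varrho}\ge f_g^*-\varepsilon.\qquad\square
$$

*Remark (fixed numerators).* If $g$ is known in advance, the device of [8] does better. The function $y/z+(y+z)^2/2$ is convex on $[0,1]\times[1,2]$: its Hessian has diagonal entries at least $1$ and off-diagonal entries in $[0,3/4]$. Approximate it by $O(p/\varepsilon)$ tangent planes. Subdivide each $g_i+h_i$ into intervals of length at most $\sqrt{\varepsilon/p}$, and replace $-(g_i+h_i)^2/2$ by its secant.

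The disjunctive formulation [18] of the resulting cells has $O_p((m+\varepsilon^{-1})\varepsilon^{-p/2})$ inequalities. It is $\varepsilon$-accurate for $f_g$ plus any affine function. Its exponent, at most $p/2+1$, is below $p-3$ for $p\ge9$.

### 3.2. One Point and One Line

Call a function *tame* if it is nonnegative, bounded and Borel, and has bounded support. For tame $\alpha,\beta$ on $[0,1)\times\mathbb R$, define

$$
\langle\alpha,\beta\rangle_\delta=\int\alpha(u,s)\,\beta(v,s-uv+\delta)\,du\,dv\,ds,
$$

$$
\bar\alpha(v,t)=\int_0^1\alpha(u,t+uv)\,du,\qquad\bar\beta(u,s)=\int_0^1\beta(v,s-uv)\,dv.
$$

With $t=s-uv$, put

$$
R=\frac{\alpha(u,s)\,\beta(v,t)}{\bar\beta(u,s)\,\bar\alpha(v,t)}.
$$

This ratio is defined and positive almost everywhere for the measure $\alpha\beta\,du\,dv\,ds$. The next lemma says that the mass on which $R$ is small survives a small shift.

**Lemma 3.** *For all $\delta,K>0$,*

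$$
\int_{R\le K}\alpha\beta\,du\,dv\,ds\le\langle\alpha,\beta\rangle_\delta+32\sqrt{\delta K}\,\langle\alpha,\beta\rangle_0.\tag{6}
$$

*Proof.* Taking Fourier transforms in the second argument gives

$$
\langle\alpha,\beta\rangle_\delta=\int e^{2\pi\mathrm i\xi\delta}\left(\iint\overline{\hat\alpha(u,\xi)}\,\hat\beta(v,\xi)\,e^{-2\pi\mathrm i\xi uv}\,du\,dv\right)d\xi.
$$

By Plancherel's theorem in $v$, the inner integral has modulus at most $|\xi|^{-1/2}\|\hat\alpha(\cdot,\xi)\|_2\|\hat\beta(\cdot,\xi)\|_2$. Also,

$$
|1-e^{2\pi\mathrm i\xi\delta}|\le\min(2,2\pi|\xi|\delta)\le4\sqrt{|\xi|\delta}.
$$

The Cauchy–Schwarz inequality in $\xi$ therefore yields

$$
|\langle\alpha,\beta\rangle_0-\langle\alpha,\beta\rangle_\delta|\le4\sqrt\delta\,\|\alpha\|_2\|\beta\|_2.\tag{7}
$$

For integers $a,b$, let $\alpha_a$ be $\alpha$ restricted to $\{4^a\le\alpha/\bar\beta<4^{a+1}\}$, and let $\beta_b$ be $\beta$ restricted to $\{4^b\le\beta/\bar\alpha<4^{b+1}\}$. Put $\mu_a=\int\alpha_a\bar\beta$ and $\mu_b'=\int\beta_b\bar\alpha$. Both sequences sum to $\langle\alpha,\beta\rangle_0$, and

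$$
\|\alpha_a\|_2^2\le4^{a+1}\mu_a,\qquad\|\beta_b\|_2^2\le4^{b+1}\mu_b'.
$$

The condition $R\le K$ forces $4^{a+b}\le K$. Applying (7) to each such pair bounds the left side of (6) by

$$
\sum_{4^{a+b}\le K}\langle\alpha_a,\beta_b\rangle_0\le\langle\alpha,\beta\rangle_\delta+16\sqrt\delta\sum_{2^j\le\sqrt K}2^j\sum_{a+b=j}\sqrt{\mu_a\mu_b'}.
$$

Each inner sum is at most $\langle\alpha,\beta\rangle_0$, and the powers $2^j$ sum to at most $2\sqrt K$. □

### 3.3. Triangular Systems

Let $I\subseteq\{(i,j):1\le i\le j\le k\}$ contain all diagonal pairs. For $(i,j)\in I$, let $c_{ij}:[0,1)^2\to[0,1)$ be Borel. We require $c_{ii}(u,v)=uv$, while the off-diagonal functions are arbitrary.

Two elements $P=(u,s)$ and $Y=(v,t)$ of $[0,1)^k\times\mathbb R^I$ are *incident* if

$$
s_{ij}-t_{ij}=c_{ij}(u_i,v_j)\qquad\text{for all }(i,j)\in I.\tag{8}
$$

Let $\Phi$ be the set of incident pairs, with Lebesgue measure in the coordinates $(u,v,s)$. Replacing any coordinate $s_{ij}$ by $t_{ij}$ preserves this measure. Fix $\delta>0$, and let $Y^i$ denote $Y$ with $t_{ii}$ increased by $\delta$.

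**Theorem 4.** *Let $M(P,Y)=\sum_{\nu=1}^ra_\nu(P)b_\nu(Y)$ with tame factors. Put $Z=\int_\Phi M$ and $V=\iint M\,dP\,dY$. Suppose that $Z>0$, that $M\le H$ on $\Phi$, and that*

$$
\int_\Phi M(P,Y^i)\le\frac Z{4k}\qquad(i=1,\dots,k).
$$

*Then*

$$
r\ge\frac{Z^2}{4HV}\,\big(2^{14}k^2\delta\big)^{-k}.\tag{9}
$$

*Proof.* First consider one term $a(P)b(Y)$. Write $s_{j\bullet}$ and $t_{j\bullet}$ for the $j$th rows of $s$ and $t$. For $0\le i\le k$, put

$$
\zeta_i=\big((u_j,s_{j\bullet})_{j\le i},\ (v_j,t_{j\bullet})_{j>i}\big).
$$

Then $(\zeta_i,u_{>i},v_{\le i})$ are measure-preserving coordinates on $\Phi$.

By (8), $Y$ depends only on $(\zeta_i,v_{\le i})$. Also, $P$ depends only on $(\zeta_i,u_{>i})$. This is where triangularity enters: a row $j>i$ of (8) involves only those $v_{j'}$ with $j'\ge j>i$, and these belong to $\zeta_i$. Define

$$
A_i(\zeta_i)=\int a\,du_{>i},\qquad B_i(\zeta_i)=\int b\,dv_{\le i},\qquad R_i=\frac{A_iB_{i-1}}{A_{i-1}B_i}\quad(i\ge1).
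$$

These functions are positive almost everywhere for the measure with density $ab$ on $\Phi$. Since $A_k=a$ and $B_0=b$,

$$
R_1\cdots R_k=\frac{ab}{A_0B_k}.\tag{10}
$$

Now fix $i\ge1$, and put

$$
W=\big((u_j,s_{j\bullet})_{j<i},\ (v_j,t_{j\bullet})_{j>i},\ (t_{ij})_{j>i}\big).
$$

Then $\zeta_{i-1}=(W,v_i,t_{ii})$. By (8), $\zeta_i$ and $(W,u_i,s_{ii})$ determine each other. For fixed $W$, we may therefore regard $A_i$ as a tame function $\alpha(u_i,s_{ii})$, and $B_{i-1}$ as a tame function $\beta(v_i,t_{ii})$. Their definitions give $\bar\alpha=A_{i-1}$ and $\bar\beta=B_i$. Thus $R_i$ is the ratio $R$ of Lemma 3.

Use the coordinates $(W,u_i,v_i,s_{ii},u_{>i},v_{<i})$ on $\Phi$. Integrating $a(P)b(Y)$ over $u_{>i}$ and $v_{<i}$ gives $\alpha\beta$. Integrating $a(P)b(Y^i)$ gives the same product with $t_{ii}$ shifted by $\delta$. Hence (6), integrated over $W$, reads

$$
\int_{\Phi\cap\{R_i\le K\}}ab\le\int_\Phi a(P)b(Y^i)+32\sqrt{\delta K}\int_\Phi ab.\tag{11}
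$$

Choose $(\nu,P,Y)$ at random with density $a_\nu(P)b_\nu(Y)/Z$ on $\{1,\dots,r\}\times\Phi$, and compute each $R_i$ from the chosen term. Take $K=(2^{14}k^2\delta)^{-1}$. Summing (11) over the terms gives $\Pr(R_i\le K)\le1/(2k)$. With probability at least $1/2$, all the $R_i$ exceed $K$. Therefore

$$
\mathbb E\sqrt{R_1\cdots R_k}\ge\tfrac12K^{k/2}.\tag{12}
$$

For an upper bound, note that each term satisfies

$$
\int_\Phi\frac{ab}{B_k}\le\int a\,dP,\qquad\int_\Phi\frac{ab}{A_0}\le\int b\,dY,\qquad ab\le H\ \text{ on }\Phi.
$$

By (10) and two applications of the Cauchy–Schwarz inequality,

$$
\mathbb E\sqrt{R_1\cdots R_k}\le\frac{\sqrt H}Z\sum_\nu\Big(\int a_\nu\,dP\int b_\nu\,dY\Big)^{1/2}\le\frac{\sqrt{HrV}}Z.
$$

Comparison with (12) proves (9). □

## 4. Hard Instances

Fix $p\ge4$ and an integer $L\ge1$. Put $k=(p-2)L\ge2$, and let $N\ge64k^4$ be an integer. Set

$$
T=k^2,\qquad\lambda=N^{1-L},\qquad\delta=\frac{64k^4}N,\qquad\eta=4k^3N^{-L}.
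$$

Then $\delta\le1$ and $\lambda\delta=16k\eta$. The constants in $k^{O(1)}$ and $k^{O(k)}$ below are absolute.

Divide $\{1,\dots,k\}$ into consecutive blocks $J_1,\dots,J_{p-2}$ of length $L$. Let $o(i)\in\{0,\dots,L-1\}$ be the position of $i$ in its block. For $i,j$ in the same block, put $\lambda_{ij}=\lambda N^{j-i}\le1$. Let $I$ consist of the pairs $i\le j$ in a common block, so that $|I|\le T$.

### 4.1. The Feasible Set and the Denominators

Consider the grid

$$
\Gamma=\big(N^{-1}\mathbb Z\cap[0,1)\big)\times\big(N^{-2}\mathbb Z\cap[0,T)\big),
$$

and write its elements as $(\tilde u,\tilde s)$. Let $X_0$ be the polytope of families $x=(x_{ij})_{(i,j)\in I}$ of probability vectors on $\Gamma$ satisfying

$$
\mathbb E_{ij}\tilde u=\mathbb E_{ii}\tilde u\qquad((i,j)\in I).
$$

Here $\mathbb E_{ij}$ is expectation under $x_{ij}$, so it is linear in $x$. Define $p-1$ linear functions by

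$$
\tau_l=\sum_{i\in J_l}N^{-o(i)}\,\mathbb E_{ii}\tilde u\quad(l\le p-2),\qquad\tau_{p-1}=\sum_{(i,j)\in I}\lambda_{ij}\,\mathbb E_{ij}\tilde s.
$$

Their values lie in $[0,k^4]$, so $\theta_l=\frac12+\tau_l/(2k^4)$ lies in $[\frac12,1]$. If all the $x_{ij}$ are point masses, each $\theta_l$ belongs to

$$
\Theta=\Big\{\frac12+\frac j{2D}:j=0,\dots,D\Big\},\qquad D=k^4N^{L+1}.
$$

Bogomolov, Fiorini, Maksimenko and Pashkovich [19, Lemma 1] proved that $\operatorname{conv}\{(j,j^2):j=1,\dots,D+1\}$ is an affine image of a polytope with at most $2\log_2D+2$ facets. The same holds for the affinely equivalent polygon $\operatorname{conv}\{(\theta,\theta^2):\theta\in\Theta\}$. The projective map $(\theta,\theta')\mapsto(\theta'/\theta,1/\theta)$ takes this polygon to

$$
\Pi=\operatorname{conv}\{(\theta,1/\theta):\theta\in\Theta\}.
$$

Applying $e\mapsto(e,1)/\theta(e)$ to the lifted polytope shows that $\Pi$ has a bounded lift with the same number of facets.

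Define $X$ by requiring $x\in X_0$ and $(\theta_l(x),h_l)\in\Pi$ for $l=1,\dots,p-1$, using one copy of this lift for each $l$. Put $h_p=1$. Then $X$ is a polytope with

$$
m\le k^4N^3+(p-1)(2\log_2D+2)\le k^{O(1)}N^3.\tag{13}
$$

All denominators are affine and lie in $[1,2]$. Since the region above the hyperbola is convex, $\theta_l\ge1/h_l$ on $X$ for $l<p$.

### 4.2. The Numerators

Let $v\in[0,1)^k$ and $t\in[-1,T+1)^I$ be parameters. On $\Gamma$, define the residuals

$$
\rho_{ij}=\tilde s-\tilde uv_j-t_{ij}.
$$

Let $\chi_i$ be the indicator of $\{\rho_{ii}\le-\delta/2\}$. We use three affine functions of $x$:

$$
\omega=\sum_i\mathbb E_{ii}\chi_i,\qquad
G=\sum_{(i,j)\in I,\ i<j}\lambda_{ij}\,\mathbb E_{ij}|\rho_{ij}|+\lambda\sum_i\mathbb E_{ii}|\rho_{ii}+\delta\chi_i|,
$$

$$
\sigma=\tau_{p-1}-\sum_{l=1}^{p-2}\Big(\lambda\sum_{j\in J_l}N^{o(j)}v_j\Big)\tau_l-\sum_{(i,j)\in I}\lambda_{ij}t_{ij}.
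$$

Expanding the products and using the equations of $X_0$ gives

$$
\sigma=\sum_{(i,j)\in I}\lambda_{ij}\,\mathbb E_{ij}\rho_{ij}-\sum_l\ \sum_{i,j\in J_l,\ i>j}\lambda_{ij}\,v_j\,\mathbb E_{ii}\tilde u.
$$

In the last sum, $\lambda_{ij}\le N^{-L}$. Consequently,

$$
|\sigma+\lambda\delta\omega|\le G+k^2N^{-L}\qquad\text{on }X.\tag{14}
$$

Put

$$
F=kG+\sigma(2-\omega)+\lambda\delta=\lambda\delta(\omega-1)^2+kG+(\sigma+\lambda\delta\omega)(2-\omega).
$$

Since $0\le\omega\le k$ and $k\ge2$, we have $|2-\omega|\le k$. Thus (14) gives, on all of $X$,

$$
-\frac\eta4\le F-\lambda\delta(\omega-1)^2\le2kG+\frac\eta4.\tag{15}
$$

We convert $F$ into a sum of ratios by a concave penalty, a device familiar from hardness reductions such as [3]. Write $\sigma=d_0+\sum_{l=1}^{p-1}d_l\theta_l$, with constants $|d_l|\le k^{O(1)}$, and let

$$
f=F+\sum_{l=1}^{p-1}\big(k|d_l|-d_l(2-\omega)\big)\Big(\theta_l-\frac1{h_l}\Big).
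$$

Every added term is nonnegative. Hence $f\ge F\ge-\eta$ on $X$, and $f=F$ wherever $h_l=1/\theta_l$ for all $l<p$. The products $\theta_l\omega$ cancel, leaving

$$
f=\sum_{l=1}^{p-1}\frac{d_l(2-\omega)-k|d_l|}{h_l}+\frac{kG+\lambda\delta+d_0(2-\omega)+k\sum_{l=1}^{p-1}|d_l|\theta_l}{h_p}.\tag{16}
$$

This is a sum of $p$ linear ratios. Its numerators are bounded in absolute value on $X$ by some $C_0\le k^{O(1)}$, uniformly in $(v,t)$.

### 4.3. The Lower Bound

Let

$$
P=(u,s)\in[0,1)^k\times[0,T)^I,\qquad Y=(v,t)\in[0,1)^k\times[-1,T+1)^I.
$$

Square brackets denote rounding down: to $N^{-1}\mathbb Z$ for $u$ and $v$, and to $N^{-2}\mathbb Z$ for $s$ and $t$.

For each value of $[P]$, choose $x(P)\in X$ such that $x_{ij}$ is the point mass at $([u_i],[s_{ij}])$ and $h_l=1/\theta_l$ for $l<p$. Let $f_Y$ be (16) with parameters $([v],[t])$, and put

$$
M_0(P,Y)=f_Y(x(P))+2\eta.
$$

This is a finite matrix indexed by $[P]$ and $[Y]$, with entries in $[0,k^{O(1)}]$.

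**Lemma 5.** *If a sum $M$ of $r$ nonnegative matrices of rank one satisfies $|M-M_0|\le\eta$ entrywise, then $r\ge k^{-O(k)}N^{(p-3)L}$.*

*Proof.* Regard the factors as step functions of $P$ and $Y$, extended by zero outside the boxes above. They are tame. We apply Theorem 4 with $c_{ij}(u,v)=[u][v]$ for $i<j$.

Let $(P,Y)$ be incident, with $s\in[0,T)^I$. These pairs have measure $T^{|I|}$, and $Y$ and all $Y^i$ lie in the permitted box. For $i<j$, the product $[u_i][v_j]$ belongs to $N^{-2}\mathbb Z$. Hence (8) survives rounding, and $\rho_{ij}=0$ at $x(P)$. On the diagonal, rounding changes the residual by less than $3/N<\delta/2$.

It follows that, at $x(P)$, we have $\omega=0$ for $Y$ and $\omega=1$ for each $Y^i$. In both cases $G\le3kN^{-L}$, so $2kG\le3\eta/4$. By (15),

$$
\lambda\delta\le M(P,Y)\le\lambda\delta+4\eta\le2\lambda\delta,\qquad M(P,Y^i)\le4\eta=\frac{\lambda\delta}{4k}.
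$$

The hypotheses of Theorem 4 therefore hold with

$$
Z\ge T^{|I|}\lambda\delta,\qquad H=2\lambda\delta,\qquad V\le k^{O(1)}T^{|I|}(T+2)^{|I|}\le k^{O(1)}T^{2|I|}.
$$

The last step uses $|I|\le T$. Thus

$$
r\ge k^{-O(1)}\lambda\delta\Big(\frac N{2^{20}k^6}\Big)^k\ge k^{-O(k)}N^{k-L},
$$

and $k-L=(p-3)L$. □

**Theorem 6.** *There is an absolute constant $c\ge10$ with the following property. If $p\ge4$, $k=(p-2)L$ and $N\ge k^c$, then the instance above has at most $N^4$ facets. For $\varepsilon\le k^{-c}N^{-L}$, the size $r$ of any of its $\varepsilon$-relaxations satisfies*

$$
r+1\ge k^{-ck}N^{(p-3)L}.
$$

*Proof.* The facet bound follows from (13).

Replace each numerator $g_i$ in (16) by $(g_i+C_0h_i)/(3C_0)$, a rescaled form of the shift used in [1, 5]. The new numerators are admissible, and the objective becomes $(f_Y+pC_0)/(3C_0)$. By Theorem 1, the function $f_Y-\min_Xf_Y+3C_0\varepsilon$ is a nonnegative combination of $1,a_1,\dots,a_r$, where the $a_\nu$ do not depend on $Y$.

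For $c$ large enough, $3C_0\varepsilon\le\eta$. Since $\min_Xf_Y\ge-\eta$, the function $f_Y+2\eta$ is also such a combination. Hence $M_0$ is a sum of at most $r+1$ nonnegative matrices of rank one, and Lemma 5 applies. □

We can now state the main result. A *conic $\varepsilon$-relaxation* is defined by (4), with $Q$ described by equations and three-dimensional second-order cone constraints. Its size is the number of cones. A linear inequality counts as one such cone, and a second-order cone of dimension $d\ge3$ can be expressed with fewer than $d$ of them.

**Theorem 7.** *Fix $p\ge4$ and $0<\gamma\le1$. There are constants $c',C'>0$, depending only on $p$ and $\gamma$, such that the following hold for all sufficiently small $\varepsilon$.*

*(i) Some instance with at most $\varepsilon^{-\gamma}$ facets has no $\varepsilon$-relaxation of size below $c'\varepsilon^{-(p-3)}$. Consequently, $p-3\le\kappa_p\le p-1$.*

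*(ii) Some instance with at most $(\ln(1/\varepsilon))^{C'}$ facets has no $\varepsilon$-relaxation of size below $\varepsilon^{-(p-3-\gamma)}$.*

*(iii) The instance in (i) has no conic $\varepsilon$-relaxation of size below $c'\varepsilon^{-(p-3)}/\ln(1/\varepsilon)$.*

*Proof.* (i) Take $L=\lceil4/\gamma\rceil$ and $N=\lfloor(k^c\varepsilon)^{-1/L}\rfloor$. Then $k$ is fixed, $N^4\le\varepsilon^{-\gamma}$, and $N^L$ is of order $1/\varepsilon$. Theorem 6 gives the size bound. A general upper bound $Cm^C\varepsilon^{-\kappa}$ would force $p-3\le\kappa+C\gamma$ for every $\gamma$, so $\kappa_p\ge p-3$. Theorem 2 gives $\kappa_p\le p-1$.

(ii) Put

$$
\Lambda=\ln(1/\varepsilon),\qquad A=2cp/\gamma,\qquad N=\lceil\Lambda^A\rceil,\qquad L=\lfloor\Lambda/\ln N\rfloor-1.
$$

For small $\varepsilon$, we have $L\ge1$ and $k\le\Lambda$, so $k^c\le N^{c/A}\le N$. Also, $N^{L+1}\le1/\varepsilon\le N^{L+2}$. Theorem 6 applies and gives

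$$
r+1\ge N^{L(p-3-\gamma/2)}\ge(\varepsilon N^2)^{-(p-3-\gamma/2)}.
$$

Since $N$ is polylogarithmic in $1/\varepsilon$ and $m\le N^4$, the claim follows.

(iii) We combine cone factorization [20], rescaling in the manner of [21], and the approximation of Ben-Tal and Nemirovski [22].

Write the $r$ constraints as $S_\nu(w)\succeq0$, where each $S_\nu$ is an affine symmetric $2\times2$ matrix function. Restrict $Q$ to the affine hull of the finitely many points $w_P=\iota(x(P))$, and let $\bar w$ be their average. A vector in the kernel of $S_\nu(\bar w)$ lies in the kernel of every $S_\nu(w_P)$. We may therefore restrict $S_\nu$ to the range of $S_\nu(\bar w)$, after which $\bar w$ is strictly feasible. Conic duality and the shift used in Theorem 6 give

$$
M_0(P,Y)=b_0(Y)+\sum_\nu\operatorname{tr}\big(S_\nu(w_P)U_\nu(Y)\big),\qquad b_0\ge0,\quad U_\nu\succeq0,\tag{17}
$$

with $b_0$ and $U_\nu$ depending only on $[Y]$.

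Blocks of order at most one are already products of nonnegative scalars. For a block of order two, maximize $\det S_\nu$ over $\operatorname{conv}\{w_P\}$, and change basis so that the maximizing matrix is the identity. First-order optimality gives $\operatorname{tr}S_\nu(w_P)\le2$. Averaging (17) with the convex weights of the maximizer gives $\operatorname{tr}U_\nu(Y)\le\max M_0=O(1)$.

The positive semidefinite $2\times2$ matrices of trace one form a disc. An inscribed regular $2^j$-gon is a projection of a polytope with $O(j)$ facets [22]. Replace each nonzero $S_\nu(w_P)$ by its trace times the point of this polygon nearest to its normalization. This changes (17) by $O(r2^{-j})$, which is at most $\eta$ for some $j=O(\ln(r/\varepsilon))$.

The functional $\operatorname{tr}(\,\cdot\,U_\nu(Y))$ is nonnegative on the polygon. By Farkas' lemma, each modified block is a sum of $O(j)$ nonnegative matrices of rank one. Lemma 5 now gives $r\ln(r/\varepsilon)=\Omega(\varepsilon^{-(p-3)})$, which proves (iii). □

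## 5. Concluding Remarks

For fixed $p\ge4$, the first-order grid on the denominators has the best accuracy exponent, to within 2, among all linear relaxations that have size polynomial in $m$ and constraints independent of the numerators. Second-order cones do not change this conclusion. For large $p$, a relaxation of either kind can reach an exponent near $p/2$ only by letting the numerators shape its constraints.

Three questions are left open. We have not determined $\kappa_p$ within $[p-3,p-1]$. Theorem 7 says nothing about $p=2$ or $p=3$. Finally, the proof does not cover semidefinite relaxations with large blocks, which can represent the square in (15) directly.
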